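\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\mm}{\mathfrak m}
\newcommand{\cost}{\operatorname{cost}}

\title{The detection rates of semialgebraic set signals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We observe the indicator function of an unknown set $G\subseteq[0,1]^d$ at $n$ independent uniform points, with additive Gaussian noise, and ask how large $G$ must be for its presence to be detected. For segments, Brunel showed that the answer is $1/n$ if the segment starts at the origin and $(\ln n)/n$ in general. We determine all the answers that can occur for semialgebraic classes, that is, parametric classes described by polynomial inequalities. Every such class that contains sets of arbitrarily small positive measure has a separation rate, and this rate is $n^{-1}(\ln n)^{q_1}(\ln\ln n)^{q_2}\cdots$, with finitely many rational exponents. Conversely, each such product between $1/n$ and $(\ln n)/n$ is the separation rate of a semialgebraic class in some dimension, and the class can be chosen to have minimax estimation rate $(\ln n)/n$. On the line, only Brunel's two separation rates occur. In the plane, $(\ln n)^q/n$ occurs for every rational $q\in[0,1]$.
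\end{abstract}

\section{Introduction}

\subsection{The detection problem}

Deciding whether noisy data contain a signal with small support and unknown location is a basic problem in change-point analysis and in image analysis. We study it in the model
\begin{equation}\label{Model}
Y_i=\one(X_i\in G)+\xi_i,\qquad i=1,\ldots,n.
\end{equation}
The $X_i$ are uniform on $[0,1]^d$, the $\xi_i$ are $\mathcal N(0,\sigma^2)$ with $\sigma>0$, and all these variables are independent. The set $G$ is either empty or a member of a known class $\mathcal C$. The separation rate of $\mathcal C$ is the order of the smallest measure $|G|$ at which the two cases can be told apart.

Brunel \cite{Brunel2018} treats segments. The separation rate is $1/n$ for the class $\mathcal S_0$ of segments $[0,\theta]$, and $(\ln n)/n$ for the class $\mathcal S$ of all segments. In both cases it is also the minimax rate of estimation. His aim is to understand how prior knowledge of the location affects these rates, with a view to parametric classes in higher dimension, such as the polytopes of \cite{Brunel2013}. He suggests that the estimation rate results from a competition between the separation rate and a complexity term, which is $1/n$ for a parametric class.

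Much is known for particular classes. Scan and multiscale tests are optimal for intervals and for many geometric objects that move freely \cite{DS,ADH,ACD,CW}. For paths that start from a known point, the difficulty depends on how quickly two random alternatives separate \cite{ACHZ}, and general bounds in terms of overlaps and covering numbers are given in \cite{ABDL}. Iterated logarithms appear in several related problems. The factor $\ln\ln n$ governs the detection of one jump of unknown height \cite{VFLR} and the estimation of certain splines \cite{SHH}. Third and fourth iterated logarithms appear in recent examples with Gaussian blocks \cite{Blocks}.

These works leave a basic question open: which separation rates can a parametric class have? It is not even clear that a rate exists. The class may be singular, and different parts of $G$ may have very different sizes and very different freedom to move. We answer the question for semialgebraic classes. To our knowledge, no classification of this kind was available.

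\subsection{Definitions and notation}

A set is semialgebraic if it is a finite Boolean combination of sets $\{p>0\}$, where $p$ is a real polynomial. A \emph{semialgebraic class} is a family $\mathcal C=\{G_b:b\in B\}$ of subsets of $[0,1]^d$ such that $B\subseteq\R^k$ and $\{(b,x):x\in G_b\}$ are semialgebraic. Examples are segments, ellipsoids, polytopes with a bounded number of vertices, and unions of boundedly many such sets, under arbitrary polynomial constraints. No smoothness, compactness or identifiability is assumed.

We write $\PP_G$ for the law of the observations and $|\cdot|$ for Lebesgue measure. For $h>0$, let
\[
\gamma_n(h)=\inf_{\Psi}\Big\{\PP_\emptyset[\Psi=1]+\sup_{G\in\mathcal C,\ |G|\ge h}\PP_G[\Psi=0]\Big\},
\]
where the infimum is over all tests. A sequence $r_n$ is a \emph{separation rate} if $\gamma_n(h_n)\to0$ whenever $h_n/r_n\to\infty$, and $\liminf\gamma_n(h_n)>0$ whenever $h_n/r_n\to0$. The minimax risk of estimation is $\mathcal R_n(\mathcal C)=\inf_{\hat G}\sup_{G\in\mathcal C}\E_G|\hat G\triangle G|$.

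The letters $c,C$ denote positive constants that may change from line to line. They depend only on the class, or the family under discussion, and on $\sigma$. The signs $\lesssim$ and $\asymp$ hide such constants. Let $\ln_j$ be the $j$-fold iterated logarithm. A \emph{logarithmic monomial} is a function
\[
\mm(x)=\prod_{j=1}^J(\ln_jx)^{q_j},\qquad q_1,\ldots,q_J\in\mathbb Q.
\]
It is \emph{admissible} if $1\lesssim\mm(x)\lesssim\ln x$ as $x\to\infty$.

\subsection{Outline and contributions}

In Section \ref{Sec:Detection} we show that a semialgebraic class with sets of arbitrarily small positive measure has separation rate $\mm(n)/n$ for an admissible $\mm$ (Theorem \ref{Main}). The main step is that, for such a class, detectability is decided by configurations of boundedly many sets (Theorem \ref{Finite}). In Section \ref{Sec:Rates} we show that only two monomials occur on the line (Theorem \ref{Line}), and that every admissible monomial occurs in some dimension, for a class with estimation rate $(\ln n)/n$ (Theorem \ref{All}). Section \ref{Sec:Discussion} is a discussion, and Section \ref{Sec:Proofs} contains the proofs.

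\section{Detection of a set}\label{Sec:Detection}

\begin{theorem}\label{Main}
Let Model \eqref{Model} hold, and let $\mathcal C$ be a semialgebraic class that contains sets of arbitrarily small positive measure. There is an admissible logarithmic monomial $\mm$, which does not depend on $\sigma$, such that $\mm(n)/n$ is a separation rate on $\mathcal C$.
\end{theorem}

The tests that attain this rate rest on a simple idea. Suppose that a description of length $t$ places the parameter $b$ in a region where all the sets share a common part of measure much larger than $t/n$. Then $G_b$ can be detected by scanning these common parts. The difficulty is to find a supply of descriptions that has bounded complexity and cannot be improved. We now define one.

Fix polynomials $p_1,\ldots,p_m$ in $(b,x)$ whose signs decide whether $x\in G_b$. Let $\mathcal P$ be a space of polynomials in $b$, of finite dimension $N$, that contains $1$ and all the $p_l(\cdot,x)$. Let $W\ge1$ be an integer. A \emph{chart} $z$ consists of a basis $\varphi=(\varphi_1,\ldots,\varphi_N)$ of $\mathcal P$ and $W$ pairs of \emph{centres} $(\omega,\omega')\in\R\times[0,\infty)$. It provides coordinates
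\[
u_{ij}(b)=\ln|\varphi_i(b)/\varphi_j(b)|,
\]
and it assigns to each compact interval $I$ of positive length the cost
\[
\cost(I)=\min_{(\omega,\omega')}\Big\{\ln\Big(2+\frac{\operatorname{dist}(\omega,I)}{|I|}\Big)+\ln\big(2+\big|\ln|I|-\omega'\big|\big)\Big\}.
\]
The first term pays for the position of $I$ and the second for its scale.

A \emph{wall} for $b$ is a pair $(i,j)$ with $\varphi_i(b)\varphi_j(b)\ne0$, together with an interval $I$ whose interior does not contain $u_{ij}(b)$. A parameter $b'$ \emph{respects} the wall if $u_{ij}(b')$ lies in $I$ or on the same side of $I$ as $u_{ij}(b)$. The \emph{core} $K$ of a system of walls is the intersection of the sets $G_{b'}$, over all $b'\in B$ that respect the walls and have the same sign vector $\operatorname{sgn}\varphi$ as $b$. Thus $K\subseteq G_b$. The \emph{score} of $b$ is
\[
S(z,b)=\sup\frac{|K|}{1+\sum\cost(I)},
\]
where the supremum is over systems of at most $2W$ walls for $b$.

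A \emph{rule} is a map $\zeta$ from $B^{L-1}$ to charts such that $\varphi$, $e^\omega$ and $\exp(e^{\omega'})$ are subanalytic functions (see Section \ref{Sec:Tools}). Given a finite set $\mathcal Z$ of rules, put
\begin{equation}\label{Sigma}
\Sigma(h)=\inf_{\substack{b^1,\ldots,b^L\in B\\ \min_l|G_{b^l}|\ge h}}\ \max_{l\le L}\ \max_{\zeta\in\mathcal Z}\ S\big(\zeta((b^{l'})_{l'\ne l}),\,b^l\big).
\end{equation}
This quantity is small when there are $L$ sets, none of which is easy to detect with a chart built from the others.

\begin{theorem}\label{Finite}
For every semialgebraic class there are integers $W,L$ and a finite set $\mathcal Z$ of rules, independent of $\sigma$, with the following properties. Let $h>0$, which may depend on $n$, be at most the measure of some member of the class.
\begin{enumerate}
\item If $n\Sigma(h)\to\infty$, then $\gamma_n(h)\to0$.
\item For every $\delta>\Sigma(h)$ there is a prior on $\{G\in\mathcal C:|G|\ge h\}$ under which two independent draws satisfy
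\begin{equation}\label{Overlap}
\PP\big[|G\cap G'|\ge t\delta\big]\le Ce^{-ct},\qquad t>0.
\end{equation}
In particular, there is $c_0>0$ such that $\gamma_n(h)\ge c_0$ whenever $n\Sigma(h)<c_0$.
\end{enumerate}
\end{theorem}

Property \eqref{Overlap} is a form of the exponential intersection tails of \cite{BPP}, which were used for detection in \cite{ACHZ}. The definition of $\Sigma$ involves only finitely many real variables, and this is what will force it to be a monomial.

\begin{remark}
Theorem \ref{Main} also covers testing $G=G_0$ against $|G\triangle G_0|\ge h$, for a semialgebraic $G_0$ such that $|G\triangle G_0|$ takes arbitrarily small positive values on $\mathcal C$. It suffices to replace $Y_i$ by $1-Y_i$ when $X_i\in G_0$.
\end{remark}

\section{The rates that occur}\label{Sec:Rates}

\subsection{On the line}

In dimension one, the two rates of \cite{Brunel2018} are the only ones, whatever the number of change-points and the polynomial constraints between them.

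\begin{theorem}\label{Line}
Under the assumptions of Theorem \ref{Main}, if $d=1$, then the separation rate is $1/n$ or $(\ln n)/n$.
\end{theorem}

\subsection{In higher dimension}

From dimension two on, the measure of a semialgebraic set can itself contain logarithms of the parameters. Consider a signal made of a part that moves freely and a smaller part that is anchored. Such logarithms let us prescribe the largest possible ratio between their measures, and this ratio is then the factor $\mm(n)$.

\begin{theorem}\label{All}
Let Model \eqref{Model} hold. For every admissible logarithmic monomial $\mm$, there are a dimension $d$ and a semialgebraic class $\mathcal C$ in $[0,1]^d$ with separation rate $\mm(n)/n$ and with $\mathcal R_n(\mathcal C)\asymp(\ln n)/n$. If $\mm(n)=(\ln n)^q$ with $q\in\mathbb Q\cap[0,1]$, one can take $d=2$.
\end{theorem}

\section{Conclusion and discussion}\label{Sec:Discussion}

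Table \ref{Table} collects the results.

\begin{table}[h]
\centering
\begin{tabular}{|c|l|}
\hline
Dimension & Separation rates\\
\hline
$d=1$ & exactly $1/n$ and $(\ln n)/n$\\
$d=2$ & include $(\ln n)^q/n$ for all rational $q\in[0,1]$\\
$d$ unrestricted & exactly $\mm(n)/n$, with $\mm$ admissible\\
\hline
\end{tabular}
\caption{Semialgebraic classes with sets of arbitrarily small positive measure.}
\label{Table}
\end{table}

Knowledge of the location thus has a graded effect in higher dimension. Rates such as $\sqrt{\ln n}/n$ and $\ln n/(n\ln\ln n)$ occur for semialgebraic classes. On the other hand, no such class has the rate $(\ln n)^{1/\sqrt2}/n$, or a rate whose exponents depend on the noise level. Moreover, if $nr_n$ is unbounded, then it grows at least like some iterated logarithm.

Theorem \ref{All} also shows that the agreement between detection and estimation found in \cite{Brunel2018} does not extend to all parametric classes. The estimation rate $(\ln n)/n$ is compatible with every separation rate in our list.

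We have not determined which monomials occur in a given dimension $d\ge2$, and our constants are not explicit. The proof uses the polynomial dependence on $b$ through the finite dimension of $\mathcal P$, so it does not cover general analytic classes. We have also left deterministic designs aside.

\section{Proofs}\label{Sec:Proofs}

\subsection{Preliminary results}\label{Sec:Tools}

\paragraph{Two standard inequalities}
Let $T(K)=\sum_i(2Y_i-1)\one(X_i\in K)$. For measurable $K,K'$ and $D=K\triangle K'$,
\begin{equation}\label{Chernoff}
\PP_G[T(K')\ge T(K)]\le\exp\big(-cn|D|+Cn|D\cap(K\triangle G)|\big).
\end{equation}
To see this, apply Markov's inequality to $\exp((T(K')-T(K))/(4\sigma^2))$. An observation contributes a factor $e^{-1/(8\sigma^2)}$ if $X_i\in D\setminus(K\triangle G)$, a factor $e^{3/(8\sigma^2)}$ elsewhere on $D$, and $1$ outside $D$.

Next, let $G,G'$ be independent draws from a prior on $\{G\in\mathcal C:|G|\ge h\}$, and let $\kappa=e^{1/\sigma^2}-1$. Under $\PP_\emptyset$, the likelihood ratio of the mixture has second moment $\E(1+\kappa|G\cap G'|)^n$. By the Cauchy--Schwarz inequality,
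\begin{equation}\label{Second}
\gamma_n(h)\ge\tfrac14\big(\E\,e^{\kappa n|G\cap G'|}\big)^{-1}.
\end{equation}

We also use that a semialgebraic class is a Vapnik--Chervonenkis class. It therefore has a $1/n$-net with at most $Cn^C$ members for the distance $|G\triangle G'|$ \cite{Dudley}.

\paragraph{Facts from real geometry}
\emph{Subanalytic} always means globally subanalytic. Subanalytic sets include the semialgebraic ones and are stable under Boolean operations and projections. Near $0^+$, a positive subanalytic function of one variable $h$ is of order $h^q$ with $q\in\mathbb Q$.

\emph{Definable} means first-order definable from subanalytic sets and the exponential function. This structure is o-minimal \cite{DM}. Hence definable functions are piecewise smooth, cell decomposition and definable choice are available, and the number of connected components is bounded in a definable family \cite{Dries}. The measure of the sets in a bounded subanalytic family is a definable function of the parameter \cite{CLR}.

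We need the preparation theorem \cite{Parusinski,LR}; see \cite[Theorem 2.4]{CM}. \emph{Given finitely many subanalytic sets and functions $F_j$ of $(z,t)\in\R^k\times\R$, there is a finite subanalytic partition, compatible with the sets, into graphs $t=\theta(z)$ and bands}
\[
\alpha(z)<y<\alpha'(z),\qquad y=\pm(t-\theta(z)),\quad 0\le\alpha<\alpha'\le\infty,
\]
\emph{such that on each band, each $F_j$ vanishes identically or satisfies $|F_j|\asymp a_j(z)y^{q_j}$, with $a_j>0$ subanalytic and $q_j\in\mathbb Q$.}

The first lemma is a version of this statement in several variables. Write $w(v)=v_1+\cdots+v_d$.

\begin{lemma}\label{Poly}
Let $S\subseteq\R^k\times[0,1]^d$ be subanalytic, and let finitely many subanalytic functions $F_j$ be given on $S$. Up to sets with null fibres, $S$ is a finite disjoint union of subanalytic \emph{parts} $P$ with the following properties. Each nonempty fibre $P_z$ is in Borel bijection with the interior of a polyhedron
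\[
\Pi=\{v\in\R^d:Qv\le\ln\alpha(z)\},
\]
and Lebesgue measure on $P_z$ corresponds to a measure $\asymp e^{w(v)}dv$. Each $F_j$ vanishes on $P$ or satisfies $\ln|F_j|=\langle q_j,v\rangle+\ln\alpha_j(z)+O(1)$. Here $Q$ and $q_j$ are rational and depend only on the part, and $\alpha_j$ and the entries of $\alpha$ are positive and subanalytic.
\end{lemma}

\begin{proof}
We use induction on $d$ and prepare in the last variable. After splitting the base, each band has $\alpha=0$, or $\alpha'>2\alpha>0$, or $\alpha'\le2\alpha$. In the third case the $|F_j|$ are comparable to functions on the base, and replacing $y$ by $y-\alpha$ brings us to the first case.

Apply the induction hypothesis to the base and to $\alpha,\alpha',a_j$. In the second case it gives affine functions $A\le\ln\alpha$ and $A'\ge\ln\alpha'$ of $(v_1,\ldots,v_{d-1})$, which differ from $\ln\alpha$ and $\ln\alpha'$ by $O(1)$. Let $v_d\in(A,A')$ correspond affinely to $\ln y\in(\ln\alpha,\ln\alpha')$. In the first case, use a translation of $(-\infty,A')$ instead. In both cases $\ln y=v_d+O(1)$ and $dy\asymp e^{v_d}dv_d$.
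\end{proof}

Since $|P_z|\le1$, the sets $\Pi\cap\{w\ge a\}$ are compact. The value of a linear program with a fixed rational matrix and objective is a piecewise linear function of the right-hand side, with rational coefficients. Hence the values of the linear programs on $\Pi$ used below are logarithms of subanalytic functions of $z$.

Call \emph{tame} the nonnegative functions obtained from nonnegative subanalytic functions by finitely many of the following operations:
\begin{itemize}
\item sums, products, quotients, and $F\mapsto\ln(2+F)$;
\item composition with subanalytic maps and gluing along subanalytic partitions;
\item finite-valued suprema and infima over the fibres of a subanalytic set;
\item replacing $F$ by a function $F'\asymp F$.
\end{itemize}
If $a\ge1$ is subanalytic, then $\ln a\asymp(1-1/a)\ln(2+a)$ is tame.

\begin{lemma}\label{Tame}
\textup{(a)} If $S\subseteq\R^k\times[0,1]^d$ is subanalytic, then $z\mapsto|S_z|$ is tame.

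\textup{(b)} A positive tame function on $(0,h_0)$ is $\asymp h^{q}\,\mm(1/h)$ as $h\to0$, for some $q\in\mathbb Q$ and some logarithmic monomial $\mm$.
\end{lemma}

\begin{proof}
(a) Consider one part. Let $w^*=\max_\Pi w$ and $K=\Pi\cap\{w\ge w^*-1\}$. By convexity, $|\Pi\cap\{w\ge w^*-t\}|\le t^d|K|$ for $t\ge1$, so $|P_z|\asymp e^{w^*}|K|$. The volume of a convex body is comparable to its longest vertical chord times the volume of its projection. Iterating, $|K|$ is comparable to a product of $d$ values of linear programs, each of which is tame.

(b) Let $R$ be a nonprincipal countable ultrapower of $\R$, let $\mathcal O$ be its finite elements, and let $\Gamma$ be the additive group $R/\mathcal O$. Define $\ell:R\to\Gamma$ and $\lambda:\Gamma\to\Gamma$ by
\[
\ell(x)=\ln|x|+\mathcal O,\quad \ell(0)=0,\qquad
\lambda(x+\mathcal O)=\operatorname{sgn}(x)\ln(1+|x|)+\mathcal O.
\]
The ordered group $\Gamma$ is divisible. The map $\lambda$ is odd, nondecreasing and onto, with $\lambda(2x)=\lambda(x)$ and $0<\lambda(x)<x$ for $x>0$. Such a structure is called a divisible centripetal contraction group. By Kuhlmann's theorem \cite{Kuhlmann}, it admits quantifier elimination. Note that $|\lambda(x)|$ is smaller than every fixed positive multiple of $|x|$, for $x\neq0$.

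Consider first-order formulas built from subanalytic relations and functions on $R$, from $\ell$, and from $(+,<,\lambda)$ on $\Gamma$. For tame $F$, the relations $F=0$ and $\ell F=\beta$ are expressed by such formulas. Indeed, for positive functions, $\ell(F+F')=\max(\ell F,\ell F')$ and $\ell\ln(2+F)=\lambda(\max(0,\ell F))$. A positive supremum or infimum is attained within a factor $2$, and an infimum of positive values is zero exactly when their images under $\ell$ are unbounded below.

Quantifiers over $R$ can be removed by the preparation theorem. On a band we have $\ell F_j=\ell a_j+q_j\ell y$, and $\ell y$ ranges over the closed interval between $\ell\alpha$ and $\ell\alpha'$, which is unbounded on the corresponding side if $\alpha=0$ or $\alpha'=\infty$. So a quantifier over $t$ becomes a quantifier over $\Gamma$.

Now let $h>0$ be infinitesimal and $g=\ell(1/h)$. Subanalytic conditions on $h$ have a fixed truth value, and $\ell f(h)$ is a fixed rational multiple of $g$ for subanalytic $f$. Therefore $\beta=\ell F(h)$ is the unique solution of a quantifier-free formula in $(g,\beta)$ that does not depend on $h$.

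Let $H$ be the $\mathbb Q$-span of $g,\lambda g,\lambda^2g,\ldots$, which is stable under $\lambda$. We claim that $\beta\in H$. Suppose not, and let $V$ be the span of $H$, $\beta$ and the values of all subterms of the formula, whose atomic conditions we write as comparisons with $0$. Each subterm has the form $q\beta+\theta$, where $\theta$ is a combination of $g$ and of terms $\lambda(\cdot)$. If no subterm with $q\ne0$ vanished, a small enough perturbation of $\beta$ would change no sign and no value of $\lambda$, contradicting uniqueness. So $\beta$, and hence $V$, is spanned by $H$ and $\lambda(V)$.

Elements with distinct values of $|\lambda|$ outside $H$ are linearly independent over $H$. There are thus finitely many such values on $V$, and at least one. Let $y\in V$ give the largest. Then $y=y_0+O(|\lambda y|)$ with $y_0\in H$, so that $\lambda y=\lambda y_0\in H$. This contradiction proves the claim.

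Hence $\beta=\sum_jq_j\lambda^jg$. All positive $g$ satisfy the same quantifier-free formulas, so the same $q_j$ work for every infinitesimal $h$. This is the assertion.
\end{proof}

The next lemma turns a bounded number of separated points into a curve.

\begin{lemma}\label{Curve}
Let $Z\subseteq\R^k$ and $f_1,\ldots,f_M:Z\to\R$ range over a definable family. There are a constant $C$ and a definable family of curves such that one of the following holds.
\begin{itemize}
\item $Z$ is covered by at most $C$ sets of the form $\{|f_i-a|\le C\}$, $a\in\R$.
\item Some curve $b:[0,1]\to Z$ of the family has $|(f_i\circ b)'|\ge1$ for all $i$.
\end{itemize}
\end{lemma}

\begin{proof}
By rescaling the $f_i$, it suffices to obtain speed at least some $c>0$. We use induction on $k$. The cases $k=0$ and $M=0$ are trivial. By cell decomposition and relabelling, we may assume the following. The fibres of $Z$ in the last coordinate are points or intervals. On them the $f_i$ are $C^1$, with derivatives of constant sign and $|\partial_kf_1|\ge\cdots\ge|\partial_kf_M|$. For some $j$, the oscillation of $f_i$ on each fibre exceeds $1$ exactly when $i\le j$.

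In each fibre, choose definably an arc, parametrized by $[0,1]$, along which $f_j$ has unit speed. If $j=0$, take a constant arc. For $i>j$, let $\tilde f_i$ be the value of $f_i$ at the start of the arc. Apply the induction hypothesis to the projection of $Z$ and the functions $\tilde f_i/K$, treating $K$ as a parameter of the family. A cover of the projection gives a cover of $Z$.

Otherwise, the curve in the projection and the arcs above it give a map $b(y,y')$ on $[0,1]^2$. For $i\le j$ we have $|\partial_{y'}(f_i\circ b)|\ge1$. For $i>j$, the function $f_i\circ b$ is within $1$ of a function of $y$ that has speed at least $K$. For fixed $y'$, the set where $|\partial_y(f_i\circ b)|<1$ therefore consists of boundedly many intervals, each of length at most $2/(K-1)$. Fix $K$ so large that all $M$ gradients have norm at least $1$ on half of the square.

Fix $M+1$ pairwise nonparallel directions. A gradient is nearly orthogonal to at most one of them. So in one direction, all $M$ derivatives have absolute value at least $c$ on a definable set of area at least $1/(2M+2)$. By Fubini's theorem and the bound on components, this set contains a segment of length $c$ in that direction. Restrict $b$ to it.
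\end{proof}

The following lemma plays the role of the Tur\'an--Nazarov inequality for exponential sums \cite{Nazarov}.

\begin{lemma}\label{Turan}
Let $(f_1,\ldots,f_N)$ range over a definable family of tuples of nowhere vanishing functions on $[0,1]$. There are constants $A,C,c$ such that, if $|(\ln|f_i/f_j|)'|\ge A$ outside a finite set for all $i\ne j$, then some interval $I$ of length at least $c$ satisfies
\[
\Big|\Big\{y\in I:\Big|\sum_ia_if_i(y)\Big|\le\varepsilon\sum_i|a_if_i(y)|\Big\}\Big|\le C\varepsilon^c
\qquad\text{for all }a\ne0,\ \varepsilon>0.
\]
\end{lemma}

\begin{proof}
We use induction on $N$, the case $N=1$ being trivial. Let $g_i=f_i/f_N$, so that $|g_i'|\ge A|g_i|$ for $i<N$. For any threshold $A'$, there is an interval $I_0$ on which all functions are smooth and each $|(\ln|g_i'/g_j'|)'|$, $i\neq j<N$, stays on one side of $A'$. Its length is at least a constant that does not depend on $A'$ or $A$. Fix $A'$ large enough for the induction hypothesis to apply to the $g_i'$, rescaled to $[0,1]$, when these quantities are all at least $A'$.

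For large $A$ this is the case. Otherwise some ratio $|g_i'/g_j'|$ would be constant on $I_0$ up to a factor $e^{A'}$. On the first third of $I_0$, and on the last, $\int|g_i'|$ is within a factor $2$ of $\max|g_i|$, and likewise for $g_j$. So $\max|g_i|/\max|g_j|$ would change by a bounded factor between these two thirds. By hypothesis it changes by a factor at least $e^{A|I_0|/3}$, a contradiction.

Let $I\subseteq I_0$ be given by the induction hypothesis. We may assume that $A\ge1$, that $\varepsilon\le1/4$, and that $a_i\ne0$ for some $i<N$. Put
\[
F=\sum_ia_ig_i,\qquad M=\sum_i|a_ig_i|,\qquad M_1=\sum_i|a_ig_i'|\ge|M'|.
\]
Outside a subset of $I$ of measure $C\varepsilon^c$, we have $|F'|\ge2\sqrt\varepsilon M_1$. Where $|F|\le\varepsilon M$, we have $M_1\ge\sum_{i<N}|a_ig_i|\ge M/4$. Where both hold, $|(F/M)'|\ge\sqrt\varepsilon/4$. This last set has boundedly many components, each of length at most $8\sqrt\varepsilon$.
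\end{proof}

Statements of the next kind are due to Bukh and Matou\v sek \cite{BM} for numbers and to P\'or \cite{Por} for vectors. We include a proof, because we need the basis to be computed from the sequence.

\begin{lemma}\label{Ramsey}
Fix $N$ and $L_1$, and let $L$ be large enough.

\textup{(a)} Any $L$ nonzero vectors in $\R^N$ have a subsequence of length $L_1$ for which there are $N'\ge1$ and a basis $\varphi$ of linear forms as follows. On the subsequence, $\varphi_i\ne0$ for $i\le N'$ and $\varphi_i=0$ for $i>N'$. For $i<N'$, the ratio $|\varphi_{i+1}/\varphi_i|$ at least doubles at each step. The basis is one of finitely many semialgebraic functions of at most $2N$ members outside the subsequence.

\textup{(b)} Any $L$ real numbers have a subsequence of length $L_1$, and a member $\omega$ outside it, such that the distances of its terms to $\omega$ are all zero, or are positive and differ pairwise by a factor at least $2$.
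\end{lemma}

\begin{proof}
(a) By Ramsey's theorem, we may assume that the vectors span a space of dimension $N'$ in which all increasing $N'$-tuples have positive determinant. Let $i<N'$. In an increasing $(N'+2)$-tuple, let $w,v,v',w'$ occupy the positions $i$ to $i+3$. Write $[\cdot,\cdot]$ for the determinant with the other $N'-2$ vectors kept in their places. By Ramsey's theorem again, we may assume that, for each $i$, the inequality
\begin{equation}\label{Cross}
[w,v'][v,w']\ge2\,[w,v][v',w']
\end{equation}
holds for all tuples or for none.

Take five consecutive vectors and project them along $N'-2$ others, placed as above. Up to positive scalars they become ordered points on a line, with gaps $g_1,\ldots,g_4$. Then \eqref{Cross} holds for the first four if $g_2\ge g_3$, and for the last four otherwise. So it holds for all tuples.

Let $w_1,\ldots,w_{N'-1}$ be the first vectors and $w'_1,\ldots,w'_{N'-1}$ the last. Put
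\[
\varphi_i(v)=\det(w_1,\ldots,w_{i-1},v,w'_i,\ldots,w'_{N'-1}).
\]
These forms are independent by triangularity, and \eqref{Cross} is the required doubling on the remaining vectors. If $N'=1$, use one vector to determine the span. Extend the forms to $\R^N$, and complete the basis with forms that vanish on the span.

(b) Apply (a) to the vectors $(1,f)$. Either the subsequence is constant, or it lies between two members $\omega_1,\omega_2$ and $(f-\omega_1)/(\omega_2-f)$ at least doubles at each step. At least half of the terms are nearer to the same $\omega_j$. Keep every other one of these.
\end{proof}

\subsection{Proof of Theorem \ref{Finite}}

\paragraph{Upper bound}
This part holds for any $W$, $L$ and $\mathcal Z$. Fix a chart $z$. A \emph{grid point} is a number $\omega+l'e^{\omega'+l}$, where $(\omega,\omega')$ is a pair of centres and $l,l'\in\mathbb Z$. Its weight is $\ln(2+|l|)+\ln(2+|l'|)$. Taking $l=\lfloor\ln|I|-\omega'\rfloor$ shows that each interval $I$ contains a grid point of weight at most $C\cost(I)$.

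A \emph{cell} is a nonempty subset of $B$ given by a sign vector of $\varphi$ and at most $2W$ weak inequalities between coordinates $u_{ij}$ and grid points. Its weight $t$ is $1$ plus the sum of the weights of these points. The sum of $e^{-2t}$ over all cells is at most $C$. To a cell we attach the intersection $K$ of its sets $G_{b'}$.

Replacing each wall by a grid point inside it can only enlarge the core. So if $S(z,b)\ge\delta$, then $b$ lies in a cell with $|K|\ge c\delta t$. Reject the null hypothesis if $T(K)\ge0$ for some cell that satisfies this inequality. By \eqref{Chernoff}, when $n\delta$ is large, the error of this test is at most $Ce^{-cn\delta}$ under $\PP_\emptyset$ and at every $b$ with $S(z,b)\ge\delta$.

Now let $\pi$ be a finitely supported prior on $\{b:|G_b|\ge h\}$, and let $\eta=1/(L\,\#\mathcal Z)$. Draw $L$ independent points from $\pi$. By \eqref{Sigma}, some fixed $l$ and $\zeta$ give a score at least $\Sigma(h)$ with probability at least $\eta$. Conditioning on the other points, we find a chart $z$ with $\pi\{S(z,\cdot)\ge\Sigma(h)\}\ge\eta$. Repeat the argument for $\pi$ conditioned on the complement. After $j$ rounds, we have $j$ tests whose combination has total error at most
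\[
(1-\eta)^j+Cje^{-cn\Sigma(h)}
\]
against $\pi$. By the minimax theorem for tests in a dominated model \cite{LeCam}, the minimax risk of randomized tests is the supremum of the Bayes risks over finitely supported priors. Rounding a randomized test at most doubles its risk. Letting $n\to\infty$ and then $j\to\infty$ proves the first assertion.

\paragraph{The rules}
Given a basis $\varphi$, write $p_l(b,x)=\sum_ia_{li}(x)\varphi_i(b)$ and define
\[
\chi_{lij}(x)=\ln\Big|\frac{a_{lj}(x)}{a_{li}(x)}\Big|,\qquad
e^{-\tau(b,x)}=\min_l\frac{|p_l(b,x)|}{\sum_i|a_{li}(x)\varphi_i(b)|},
\]
with $0/0=1$. The ratio of the $j$th term of $p_l$ to its $i$th term has absolute value $\exp(\chi_{lij}(x)-u_{ij}(b))$. The number $\tau\ge0$ measures the cancellation between the terms.

Apply Lemma \ref{Poly}, with parameter $(\varphi,b)$, to the sets $G_b$ and the functions $a_{li}$ and $e^{-\tau}$. An \emph{index} is a tuple $(P,l,i,j)$, where $i\neq j$ and $P$ is a part on which $\tau<\infty$ and $a_{li}a_{lj}\ne0$. Let $W$ be the number of indices, or $1$ if there are none.

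Fix an index and a nonempty fibre of its part, which we identify with the polyhedron $\Pi$. Write $\chi=\chi_{lij}$. Let $\tilde\chi$ and $\tilde\tau$ be the affine functions that approximate $\chi$ and $\tau$, shifted so that $\tau\le\tilde\tau\le\tau+C$. Let $\tau_0=\min_\Pi\tilde\tau$. For $t\ge\tau_0$, let $\Pi_t=\Pi\cap\{\tilde\tau\le t\}$, let $P_t$ be the corresponding subset of $G_b$, and let $F_t$ be the face of $\Pi_t$ on which $w$ is largest. Define
\[
\beta=\min_{F_{\tau_0}}\tilde\chi,\qquad s=1+\max_{F_{\tau_0}}\tilde\chi-\beta.
\]
For an empty fibre, put $\beta=0$ and $s=1$. Both $e^\beta$ and $e^s$ are subanalytic in $(\varphi,b)$. We call $\beta$ and $\ln s$ the \emph{labels} of the index.

Regard each $b$ as the nonzero vector given by evaluation on $\mathcal P$. A rule in $\mathcal Z$ first forms a basis $\varphi$ from some of its arguments, as in Lemma \ref{Ramsey}(a), and returns a fixed basis if the construction degenerates. Then, for each index, it takes $\omega$ to be the value of $\beta$ at one of its arguments, and $\omega'$ the value of $\ln s$ at one of its arguments. For given $L$, there are finitely many such rules.

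The labels describe the distribution of $\chi$ on $P_t$, for all $t$ at once. For $t\ge\tau_0+1$, let $\mu_t$ be the probability measure on $\Pi_t$ proportional to $e^{w}dv$. We claim that, for a constant $C_1\ge3$ and every interval $I$,
\begin{align}
\mu_t\{|\chi-\beta|>s+C_1t\}&\le2^de^{-t},\label{Conc}\\
\mu_t\{\chi\in I\}&\le C(|I|+t)/s.\label{Anti}
\end{align}
We use Hoffman's bound \cite{Hoffman}: for a fixed matrix, the distance from a point to a nonempty polyhedron is at most a constant times the largest violation of its inequalities. It shows that $\Pi_t$ lies within distance $Ct$ of $\Pi_{\tau_0}$. Hence $w_t^*=\max_{\Pi_t}w$ satisfies $0\le w_t^*-w_{\tau_0}^*\le Ct$. Two more applications show that $\Pi_t\cap\{w\ge w_t^*-2t\}$ lies within $Ct$ of $F_{\tau_0}$, and that $F_{\tau_0}$ lies within $Ct$ of $F_t$.

Contracting $\Pi_t$ by a factor $2$ towards a point of $F_t$ gives $\int_{\Pi_t}e^{(w-w_t^*)/2}\le2^d\int_{\Pi_t}e^{w-w_t^*}$. So $\mu_t\{w<w_t^*-2t\}\le2^de^{-t}$, which proves \eqref{Conc}.

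Inequality \eqref{Anti} is trivial unless $s$ exceeds a large multiple of $t$. In that case, for any $a\in\R$, some $v\in F_t$ has $|\tilde\chi(v)-a|\ge s/4$. Contract the slice $\{\tilde\chi=a\}$ towards $v$ by ratios between $1/2$ and $1$. This does not decrease $w$. So, on an interval of length $s/8$, the density of $\tilde\chi$ is at least $2^{1-d}$ times its value at $a$. The density is therefore at most $C/s$, which proves \eqref{Anti}.

\paragraph{Lower bound}
Let $\delta>\Sigma(h)$. Choose $b^1,\ldots,b^L$ in \eqref{Sigma} with all scores at most $\delta$.

\subparagraph{Step 1: the prior.}
Apply Lemma \ref{Ramsey}(a), and then Lemma \ref{Ramsey}(b) to each label in turn. We obtain a subsequence and a chart $z$, given by a rule that uses only members outside the subsequence. Call a label \emph{constant} if it equals its centre on the subsequence.

Let $Z$ be the set of $b\in B$ such that $|G_b|\ge h$, $S(z,b)\le\delta$, $\varphi_i(b)\ne0$ exactly for $i\le N'$, and exactly the constant labels equal their centres. It contains the subsequence. On $Z$, consider the functions
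\begin{equation}\label{Funcs}
u_{ij}\quad(i<j\le N'),\qquad \ln|\beta-\omega|,\qquad \ln|\ln s-\omega'|,
\end{equation}
omitting the constant labels. The set $Z$ and these functions belong to a definable family that does not depend on $L$, $h$ or $\delta$.

Apply Lemma \ref{Curve} to the functions \eqref{Funcs} divided by a parameter $A$. Its constant $C$ and its family of curves do not depend on $A$. Fix $A\ge1$ as required by Lemma \ref{Turan} for the functions $\varphi_1,\ldots,\varphi_{N'}$ along these curves. Then fix $L$ so large that the subsequence, after thinning, has more than $C$ members, any two of which differ by more than $2CA$ in every function \eqref{Funcs}. This excludes the first alternative of Lemma \ref{Curve}.

We thus get a curve $b(y)$ in $Z$ along which all the functions \eqref{Funcs} have speed at least $A$. Let $\pi$ be the law of $b(y)$, with $y$ uniform on the interval given by Lemma \ref{Turan}.

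\subparagraph{Step 2: a part that is easy to locate is small.}
Fix $b\in Z$ and a nonempty part $P$ of $G_b$ with $\tau<\infty$. Let $H_0$ be a large constant. Let $H$ be the largest of the numbers
\[
H_0,\qquad \tau_0+1,\qquad \ln(1+|\beta-\omega|/s),\qquad \ln(1+|\ln s-\omega'|),
\]
over all indices of $P$. We claim that
\begin{equation}\label{Small}
|P_t|\le C\delta t\qquad\text{for all }t\ge H.
\end{equation}

Consider an index $(P,l,i,j)$ with $i,j\le N'$. Put $u=u_{ij}(b)$, $R=s+C_1t$ and $\varepsilon=se^{-4t}$. If $|u-\beta|>3R$, use as a wall whichever of $[\beta+2R,\beta+3R]$ and $[\beta-3R,\beta-2R]$ separates $u$ from $\beta$. Otherwise, use the two walls $[u-\varepsilon,u]$ and $[u,u+\varepsilon]$. Since $t\ge H$, each wall costs at most $Ct$.

For $x\in P_t$ outside a set of $\mu_t$-measure $Cte^{-t}$, and for every $b'$ that respects these walls, the number $u'=u_{ij}(b')$ satisfies one of the following:
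\begin{itemize}
\item[(A)] $|u'-u|\le e^{-3t}$;
\item[(B)] $u$ and $u'$ lie on the same side of $\chi(x)$, at distance at least $3t$ from it.
\end{itemize}
Indeed, with one wall, (B) follows from \eqref{Conc}. With two walls, (A) holds if $s\le e^t$, and (B) follows from \eqref{Anti} if $s>e^t$. For large $H_0$, the points $x$ that are exceptional for no index have $\mu_t$-measure at least $1/2$.

Take such an $x$, and any $b'$ that has the sign vector of $b$ and respects all the walls. If all terms of $p_l(b,x)$ vanish, then $p_l(b',x)=0$ too. Otherwise, let the $i$th term be the largest at $b$, and divide $p_l$ by its $i$th term. In both cases (A) and (B), each normalized term changes by at most $2e^{-3t}$ between $b$ and $b'$. At $b$, their sum has absolute value at least $e^{-\tau}\ge e^{-t}$. So $p_l(b',x)$ has the sign of $p_l(b,x)$, for every $l$.

Hence $x$ belongs to the core of our walls. This core has measure at least $c|P_t|$, and $S(z,b)\le\delta$ gives \eqref{Small}.

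\subparagraph{Step 3: the remaining points are rarely covered.}
For $t\ge1$ and $b\in Z$, let $E_t(b)$ be the set of $x\in G_b$ such that $\tau(b,x)\ge t$ or, for some index,
\begin{align}
|\chi(x)-\beta|&<e^{-t}|\beta-\omega|,\label{Pin1}\\
\text{or}\qquad\big|\ln(1+|\chi(x)-\omega|)-\ln s\big|&<e^{-t}|\ln s-\omega'|.\label{Pin2}
\end{align}
These sets decrease with $t$. Fix $x$. Inequality \eqref{Pin1} confines $\ln|\beta-\omega|$ to an interval of length $4e^{-t}$ determined by $x$, and \eqref{Pin2} does the same for $\ln|\ln s-\omega'|$. Both are impossible for a constant label. By Step 1 and Lemma \ref{Turan},
\begin{equation}\label{Rare}
\pi\{b:x\in E_t(b)\}\le Ce^{-ct}\qquad\text{for every }x.
\end{equation}
On the other hand, we claim that
\begin{equation}\label{Rest}
|G_b\setminus E_t(b)|\le C\delta t\qquad\text{for every }b\in Z.
\end{equation}

Parts with $\tau=\infty$ lie in $E_t(b)$. In any other part $P$, the points outside $E_t(b)$ have $\tilde\tau\le t+C$. Let $H_1>H_0$ be a large constant. If $H\le2t+H_1$, these points lie in $P_{2t+H_1}$, and \eqref{Small} applies. If $H>2t+H_1$, they lie in $P_H$. It then suffices to show that their $\mu_H$-measure is at most $CHe^{-H}$, because \eqref{Small} bounds their Lebesgue measure by $C\delta H^2e^{-H}\le C\delta$. There are three cases.
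\begin{itemize}
\item If $H=\tau_0+1$, there are no such points.
\item Suppose that $|\beta-\omega|=(e^H-1)s$ for some index. By \eqref{Conc}, we have $|\chi-\beta|\le CHs$ outside a set of $\mu_H$-measure $2^de^{-H}$. This implies \eqref{Pin1}.
\item Suppose that $|\ln s-\omega'|=e^H-1$ for some index. Outside a set of $\mu_H$-measure $CHe^{-H}$,
\[
e^{-H}s\le1+|\chi-\omega|\le e^{2H}s.
\]
The upper bound follows from \eqref{Conc} and $|\beta-\omega|\le e^Hs$. The lower bound is trivial if $s\le e^H$, and follows from \eqref{Anti} otherwise. The left side of \eqref{Pin2} is then at most $2H$, so \eqref{Pin2} holds.
\end{itemize}

\subparagraph{Step 4: overlaps.}
Let $b,b'$ be independent with law $\pi$, and let $t\ge1$ be an integer. Split $E_t(b)\cap E_t(b')$ according to the last integer $j$ such that $x\in E_j(b)\cap E_j(b')$. By \eqref{Rare}, $j$ is finite almost everywhere. By symmetry, \eqref{Rare} and \eqref{Rest},
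\[
\E|E_t(b)\cap E_t(b')|\le2\sum_{j\ge t}\E\big|(G_b\setminus E_{j+1}(b))\cap E_j(b')\big|\le C\delta\sum_{j\ge t}je^{-cj}.
\]
Since $|G_b\cap G_{b'}|\le C\delta t+|E_t(b)\cap E_t(b')|$, Markov's inequality gives \eqref{Overlap}. The last assertion of the theorem follows from \eqref{Second}.\hfill$\blacksquare$

\subsection{Proof of Theorem \ref{Main}}

The set of measures $|G_b|$ is definable and accumulates at $0$, so it contains an interval $(0,h_0)$. Since $S(z,b)\le|G_b|$, we get $\Sigma(h)\le h$ for $h<h_0$.

Consider the test that rejects when $T(K)\ge0$ for some $K$ in a $1/n$-net of $\mathcal C$ with $|K|\ge h/2$. By \eqref{Chernoff}, its risk tends to zero as $h\to0$ if $n=\lceil Ch^{-1}\ln(1/h)\rceil$ and $C$ is large. By the second part of Theorem \ref{Finite}, we conclude that for small $h$,
\begin{equation}\label{Apriori}
ch/\ln(1/h)\le\Sigma(h)\le h.
\end{equation}

Encode a chart by $\varphi$, $e^\omega$ and $\exp(e^{\omega'})$, and a wall by the exponentials of its endpoints. The cores then form finitely many semialgebraic families, so their measures are tame by Lemma \ref{Tame}(a). The functions $|I|$, $\operatorname{dist}(\omega,I)$ and $e^{\omega'}$ are tame, and
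\[
2+\big|\ln|I|-\omega'\big|\asymp\ln\big(2+|I|e^{-\omega'}+e^{\omega'}/|I|\big).
\]
So the costs are tame, and hence so is $S$. Let $S^*(\mathbf b)$ be the double maximum in \eqref{Sigma}, and let $v(\mathbf b)=\min_l|G_{b^l}|$. Both are tame, and $\{v>0\}$ is semialgebraic.

The constraint $v\ge h$ need not be subanalytic, so we replace it by a penalty:
\[
\tilde\Sigma(h)=\inf_{v(\mathbf b)>0}S^*(\mathbf b)\max\Big(1,\frac h{v(\mathbf b)}\Big)^2=\inf_{0<h'\le h}\Sigma(h')\Big(\frac h{h'}\Big)^2.
\]
This function is tame and also satisfies \eqref{Apriori}. By Lemma \ref{Tame}(b), $\tilde\Sigma(h)\asymp h/\mm(1/h)$ for an admissible $\mm$.

Choose $h'\le h$ with $\Sigma(h')(h/h')^2\le2\tilde\Sigma(h)$. Since $\tilde\Sigma\le\Sigma$, the asymptotics of $\tilde\Sigma$ force $h'\ge ch$. As $\Sigma$ is nondecreasing, $\Sigma(ch)\le2\tilde\Sigma(h)$. Therefore
\[
\Sigma(h)\asymp h/\mm(1/h).
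\]
It follows that $n\Sigma(h_n)$ tends to $\infty$ if $nh_n/\mm(n)\to\infty$, and to $0$ if $nh_n/\mm(n)\to0$. Theorem \ref{Finite} completes the proof, and $\Sigma$ does not depend on $\sigma$.\hfill$\blacksquare$

\subsection{Proof of Theorem \ref{Line}}

Suppose that $\mm$ is not constant, so that $\Sigma(h)=o(h)$. Write $G_b$ as a union of at most $J$ intervals $I_j(b)$, with semialgebraic lengths and midpoints $f_j(b)$. Given $A\ge1$, call an interval $I$ \emph{long} if $|I|\ge h/A$, and let $AI$ be its closed concentric dilate. Fix a large integer $k_0$. Consider the following semialgebraic property of $(h,A)$: there are $k_0$ members of $\mathcal C$, of measure at least $h$, such that the dilates of long intervals from different members are disjoint.

For each fixed $A$, this property holds for small $h$. To see it, draw $G$ from the prior of Theorem \ref{Finite}, with $\delta=2\Sigma(h)$. By \eqref{Overlap}, a given interval of length $\rho$ is contained in $G$ with probability at most $Ce^{-c\rho/\delta}$. If a point $a$ lies in $AI$ for a long interval $I$, then $I$ contains a dyadic interval of some length $\rho\ge h/(4A)$ within distance $4A\rho$ of $a$. Summing over these intervals, the probability of this event tends to $0$, uniformly in $a$. When two dilates meet, one contains an endpoint of the other. So $k_0$ independent draws have the property with probability tending to $1$.

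The supremum of the admissible $A\le1/h$ is thus a semialgebraic function of $h$ that tends to infinity. Hence the property holds for small $h$ with $A=h^{-\alpha}$, for some $\alpha\in(0,1)$.

Keep members whose long intervals have the same indices $j$, and apply Lemma \ref{Ramsey}(b) to each of their midpoints. We get centres $\omega_j$, and by disjointness $|I_j|\le2|f_j-\omega_j|/A$. If $k_0$ is large enough, Lemma \ref{Curve} gives a curve of sets of measure at least $h$, with the same long indices and the same inequalities, along which each $\ln|f_j-\omega_j|$ has speed at least $1$. Under the uniform law on this curve, a given point belongs to a long interval with probability at most $C/A$.

There is $v\ge h$ such that $|G|\in[v,2v]$ has probability at least $c/\ln(1/h)$. Condition on this event. For small $h$, we get $v\le\E|G|\le h^{\alpha/2}$ and $\E|G\cap G'|\le vh^{\alpha/2}$. Let $n=\lceil\varepsilon v^{-1}\ln(1/h)\rceil$, where $\varepsilon$ is a small constant. Then
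\[
\E\,e^{\kappa n|G\cap G'|}\le1+\kappa nv\,h^{\alpha/2}e^{2\kappa nv}\longrightarrow1,
\]
while $n\to\infty$ and $v\ge\varepsilon(\ln n)/(2n)$. By \eqref{Second} and Theorem \ref{Main}, $\mm(n)$ is not $o(\ln n)$. Hence $\mm(n)=\ln n$.\hfill$\blacksquare$

\subsection{Proof of Theorem \ref{All}}

For $a_1,\ldots,a_{d-1}\ge e$ and $0<v\le1/\prod a_i$, the \emph{box}
\[
Q(v,a)=\{y\in[0,1]^d:\ y_i\ge1/a_i\ \text{for }i<d,\quad y_1\cdots y_d\le v\}
\]
has measure $v\prod\ln a_i$, and it increases with each parameter.

Our classes have a small parameter $s>0$ and further parameters in $[1,x_0]$, where $x_0=s^{-\eta}$ and $\eta>0$ is a small rational number. We specify a box by its measure, written as $s$ times a monomial in the parameters times at most $d-1$ of their logarithms. Unused $a_i$ equal $e$. For small $\eta$, all the boxes lie in $\{y_d\le\sqrt s\}$ and have measure $s^{1+O(\eta)}$. A member $G$ of the class is the union of finitely many \emph{anchored} boxes and one \emph{moving} box of measure $V$, translated along the last axis by a parameter $\theta\in[1/2,3/4]$. We shall ensure two properties.
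\begin{itemize}
\item[(a)] Each $G$ has an anchored box of measure $U\gtrsim|G|/\mm(1/s)$ in which each $\ln a_i$ equals $1$ or is $\asymp\ln_j(1/s)$ for some $j\le J$.
\item[(b)] For each $s$, the other parameters can be chosen, continuously in $s$, so that all anchored boxes have measure $\lesssim V/\mm(1/s)$.
\end{itemize}

\paragraph{In the plane}
Let $\Lambda=\ln x_0$ and $x\in[1,x_0]$. Take $V=s\Lambda$, and two anchored boxes of measures $s\Lambda x^{-q}$ and $sx^{1-q}$. The larger of these is at least $s\Lambda^{1-q}$, and both equal $s\Lambda^{1-q}$ when $x=\Lambda$. This gives (a) and (b) for $\mm=\ln^q$.

\paragraph{For a general monomial}
Let $r\ge\max(1,|q_1|,\ldots,|q_J|)$ be an integer, and let $p_j=(10J)^{J-j}r$. The parameters satisfy $x_0\ge x_1\ge\cdots\ge x_J\ge e$. Put $\Lambda_j=\ln x_{j-1}$, $R_j=\max(x_j/\Lambda_j,\Lambda_j/x_j)$, and
\[
V=s\prod_{i\le J}\Lambda_i^{p_i},\qquad
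U_j=sR_j^{p_j-r}\prod_{i\le j}\Lambda_i^{p_i}x_i^{-q_i}R_i^r\quad(j\le J).
\]
Each $U_j$ is a maximum of $2^j$ products, in which only $\Lambda_1,\ldots,\Lambda_j$ appear as logarithms, with nonnegative integer exponents. We take one anchored box for each product, in dimension $d=1+2\sum p_i$.

If $x_j=\Lambda_j$ for all $j$, then $U_j\le U_J=V/\mm(x_0)$, which gives (b).

For (a), let $j$ be the first index with $R_j^2>\Lambda_j$, or $j=J$ if there is none. For $i<j$ we have $\Lambda_i^{1/2}\le x_i\le\Lambda_i^{3/2}$. Hence $\Lambda_i\asymp\ln_i(1/s)$ for $i\le j$, and the boxes of $U_1,\ldots,U_j$ have the required form. Moreover,
\[
U_j\ge sR_j^{p_j-r}\prod_{i\le j}\Lambda_i^{p_i-q_i}.
\]
If $j=J$, this gives $U_j\gtrsim V/\mm(1/s)$. If $j<J$, then for $i>j$ the numbers $x_i,\Lambda_i,R_i$ are at most $x_j\le R_j^3$, and $\ln_i(1/s)\lesssim R_j^2$. The factors with index $i>j$ in $V/\mm(1/s)$, or in any $U_{j'}$ with $j'>j$, therefore contribute at most $CR_j^{9Jp_{j+1}}\le CR_j^{p_j-r}$. So $U_j\gtrsim V/\mm(1/s)$ and $U_j\gtrsim U_{j'}$. In both cases, the largest box among those of $U_1,\ldots,U_j$ satisfies (a).

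\paragraph{The rates}
In the box given by (a), round $v$ and each $\ln a_i$ down to a power of $2$. This gives a subset of $G$ of measure at least $2^{-d}U$. The rounded boxes form a list with boundedly many members in each dyadic range of measure. Suppose that $nh_n/\mm(n)\to\infty$. By (a), there is $t_n\to\infty$ such that each $G$ with $|G|\ge h_n$ contains a listed box of measure at least $t_n/n$. Reject when $T(K)\ge0$ for a listed box $K$ of that size. By \eqref{Chernoff}, the risk is at most $C\sum_{i\ge0}e^{-c2^it_n}$, which tends to zero.

Conversely, choose the parameters as in (b), with $V=\varepsilon\mm(n)/n$. Draw $\theta$ uniformly among at least $n^{1/3}$ values for which the moving boxes are disjoint. Then
\[
\E\,e^{\kappa n|G\cap G'|}\le e^{C\varepsilon}+n^{-1/3}e^{C\varepsilon\mm(n)}.
\]
This is bounded for small $\varepsilon$, since $\mm(n)\lesssim\ln n$. By \eqref{Second}, $\mm(n)/n$ is a separation rate.

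Finally, take instead $V=\varepsilon(\ln n)/n$. We get at least $n^{1/3}$ sets at mutual distance $2V$, whose Kullback--Leibler divergences equal $nV/\sigma^2$. For small $\varepsilon$, Fano's inequality gives $\mathcal R_n(\mathcal C)\gtrsim(\ln n)/n$. For the upper bound, maximize $T$ over a $1/n$-net of $\mathcal C$, as in \cite{Brunel2013}. By \eqref{Chernoff}, this estimator has error larger than $t/n$ with probability at most $Cn^Ce^{-ct}$. Hence $\mathcal R_n(\mathcal C)\lesssim(\ln n)/n$.\hfill$\blacksquare$

\end{document}
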